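# Separating an arbitrary number of multiplicative noises from a single response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression model $Y=f_1(X)U_1+\dots+f_K(X)U_K+V$, where $Y$ is scalar, the noises $U_l$ are independent and $V$ is Gaussian given $X$. The number $K$, the positive functions $f_l$ and all noise laws are unknown. We identify the minimal $K$ and the $f_l$, up to order and constant factors, under two conditions. The ratios $f_l(X)/f_k(X)$ have no atoms. The laws are pairwise dissimilar and avoid an explicit exceptional class, whose only members with all moments are Gaussian. Under a stronger linear independence condition on the laws, $K+1$ design points generically suffice, while $K$ may not.

We also construct a wavelet estimator that uses neither $K$, nor the laws, nor the smoothness $s$. It requires a uniform design, known Hölder and second-moment bounds, and moments of an integer order above $s$. It attains the rate $n^{-2s/(2s+d)}$ locally uniformly on an open dense subset of each Besov class with $s>d/p$. A matching lower bound holds near interior parameters with positive Gaussian variance, when $s$ exceeds the Hölder exponent.

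*Keywords:* Nonparametric regression, multiplicative noise, identifiability, source separation, stochastic frontier, rates of convergence, wavelets.

## 1 Introduction

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$ such that
$$
Y=f_1(X)U_1+\dots+f_K(X)U_K+V. \tag{1}
$$
Here $K\ge1$, the functions $f_l$ are positive and measurable, and $U_1,\dots,U_K,(X,V)$ are mutually independent. In the main case, the law of $V$ given $X=x$ is $\mathcal N(g(x),v(x))$ with $v(x)\ge0$. The number $K$, the functions $f_l,g,v$ and the laws of the $U_l$ are all unknown. We ask whether the $K$ terms can be recovered from their sum.

The case $K=1$ is the model with additive and multiplicative noise of Chesneau, El Kolei, Kou and Navarro (2019). They estimate $f_1^2$ from the wavelet coefficients of $Y^2$, after subtracting the contribution of $V$, which they suppose known. When $K=1$ and $V=g(X)$ is unknown, the problem is that of variance function estimation (Cai and Wang, 2008; Shen et al., 2020). An additive noise of unknown law, independent of $X$, corresponds to a second term with $f_2=1$. Once $K\ge2$, second moments reveal only the total variance and cannot apportion it.

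This difficulty is central in stochastic frontier analysis, where inefficiency must be distinguished from measurement error. The usual remedies are parametric laws, imposed globally or locally (Aigner et al., 1977; Kumbhakar et al., 2007), a symmetric error (Florens et al., 2020), or panel data (Ben-Moshe and Genesove, 2025). Parametric models with three error components go back to Polachek and Yoon (1987). If the multipliers are known, (1) is a random coefficient model, whose laws were studied by Beran and Hall (1992).

In signal processing, (1) describes $K$ amplitude-modulated sources recorded by one sensor. The classical identification theorems use the joint law of at least two measurements (Kotlarski, 1967; Kagan et al., 1973; Székely and Rao, 2000; Eriksson and Koivunen, 2004). Methods that exploit changing source scales also use vector observations (Pham and Cardoso, 2001; Khemakhem et al., 2020; Xu et al., 2026). For one sensor, there are results for sources with disjoint spectra (Davies and James, 2007), with values in a known finite alphabet (Behr et al., 2018), or with known laws (Balabdaoui et al., 2025).

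The purpose of this paper is to show that one scalar response can suffice for any $K$, with unknown multipliers and unknown laws. We know of no earlier result of this kind. The three conditions on the laws that appear below are defined in Section 2.

- If the laws are *non-exceptional* and pairwise *dissimilar*, and the ratios $f_l(X)/f_k(X)$ have no atoms, then $K$ is the minimal number of terms and the $f_l$ are unique up to order and constant factors. No moments or smoothness are needed (Theorem 3.1).
- If the laws are *free*, then $K+1$ design points suffice for almost all values of the multipliers, and this number cannot be lowered in general (Theorem 3.2).
- Under a uniform design and boundedness, smoothness and moment conditions, all the $f_l$ can be estimated at the rate of ordinary regression, with no logarithmic loss. This holds near each parameter in a dense set, with constants depending on that parameter (Theorem 3.3).

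Our method treats dilations of logarithms of characteristic functions as scalars in an integral domain. The exceptional laws are then the torsion elements. They solve the equation introduced by Marcinkiewicz (1939) and Linnik (1953) in the study of identically distributed linear forms. For estimation, we eliminate the unknown laws exactly by a determinant. This step is analogous to the cross-relation method of blind channel identification (Xu et al., 1995).

Section 2 collects preliminaries. Section 3 gives the assumptions, the estimator and the main results. Section 4 contains examples, and Section 5 the proofs.

## 2 Preliminaries

We write $A\lesssim B$ if $A\le cB$ for a constant $c$, and $A\asymp B$ if also $B\lesssim A$.

### 2.1 Wavelets and Besov spaces

Put $I=[0,1]^d$ and fix an integer $m\ge2$. We use a tensor product orthonormal basis of Cohen, Daubechies and Vial (1993) on $I$, of class $C^m$ and reproducing polynomials of degree less than $m$. Its elements are $\Psi_{j,k}$, with $j\ge\tau-1$ and $k\in\Lambda_j$, where level $\tau-1$ holds the scaling functions. We have $|\Lambda_j|\asymp2^{jd}$ and $\|\Psi_{j,k}\|_\infty\lesssim2^{jd/2}$. Let $P_j$ be the projection onto the levels below $j$.

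For $0<s<m$, $1\le p<\infty$ and a function $h$ with coefficients $\beta_{j,k}$, set
$$
\|h\|_{s,p}=\sup_j2^{j(s+d/2-d/p)}\Big(\sum_k|\beta_{j,k}|^p\Big)^{1/p}.
$$
This is the norm of $B^s_{p,\infty}(I)$, which contains every $B^s_{p,q}(I)$. We use the following standard facts (Cohen, 2003). The $P_j$ are uniformly bounded on $L^p$ and $L^\infty$. The norm $\|h\|_{s,p}$ is equivalent to $\|h\|_p+\sup_j2^{js}\|h-P_jh\|_p$. Moreover,
$$
\|h-P_jh\|_p\lesssim2^{-jm}\|h\|_{W^{m,p}},\qquad \|P_jh\|_{W^{m,p}}\lesssim2^{j(m-s)}\|h\|_{s,p}. \tag{2}
$$
We also use the Gagliardo–Nirenberg inequality (Nirenberg, 1959):
$$
\|h\|_{W^{r,mp/r}}\lesssim\|h\|_\infty^{1-r/m}\|h\|_{W^{m,p}}^{r/m},\qquad 1\le r\le m. \tag{3}
$$

### 2.2 Dilations and exceptional laws

A *germ* is a complex function on some interval $(0,t_0)$, two functions being identified if they agree near $0$. The *exponent* of a random variable $U$ is the germ of $\psi(t)=\ln\mathbf E e^{\mathrm itU}$, with the principal logarithm. We denote the exponent of $U_l$ by $\psi_l$.

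Let $\mathcal R$ be the ring of finite formal sums $D=\sum_rc_r[u_r]$, with $c_r\in\mathbb R$, $u_r>0$ and $[u][u']=[uu']$. It acts on germs by
$$
(Dh)(t)=\sum_rc_rh(u_rt).
$$
Looking at the largest dilation in a product shows that $\mathcal R$ is an integral domain.

A germ $h$ is *exceptional* if $Dh=0$ for some $D\ne0$. These germs form a submodule, and we write $h\equiv h'$ when $h-h'$ is exceptional. Note that $Dh\equiv0$ with $D\ne0$ implies $h\equiv0$. We use three definitions.

- A law is **exceptional** if its exponent satisfies $\psi\equiv0$.
- Two laws are **similar** if $\psi_1\equiv[c]\psi_2$ for some $c>0$, and **dissimilar** otherwise.
- A family of laws is **free** if $\sum_lD_l\psi_l\equiv0$ forces all $D_l=0$.

The operator $[2]-2^\alpha[1]$ annihilates $t^\alpha$, and $([2]-2[1])^2$ annihilates $t\ln t$. Hence all stable laws are exceptional, including Gaussian laws and point masses. A non-Gaussian law with all moments is never exceptional (Lemma 5.1); point masses count as Gaussian. Free laws are non-exceptional and pairwise dissimilar.

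## 3 Assumptions, estimators and main results

### 3.1 Assumptions and identification

We use the following assumptions.

**A.1** For every $x$, the law of $V$ given $X=x$ is exceptional.

**A.2** None of $U_1,\dots,U_K$ has an exceptional law.

**A.3** There is a Borel set $B$ with $\mathbb P(X\in B)>0$ such that
$$
\mathbb P\big(X\in B,\ f_l(X)=cf_k(X)\big)=0\quad\text{for all }c>0\text{ and }l\ne k.
$$

**A.4** For every $x$, the only $b\in\mathbb R^K$ with $\sum_lb_l[f_l(x)]\psi_l\equiv0$ is $b=0$.

Assumption A.4 is used only for estimation. It implies A.2, and it holds for free laws whatever the $f_l$.

By *another representation* we mean objects $\tilde K,\tilde f_k,\tilde U_k,\tilde V$ as in (1) that satisfy A.1 and give the same law of $(X,Y)$. They need not satisfy A.2–A.4. "Almost every" refers to the law of $X$.

**Theorem 3.1.** *Assume A.1–A.3, and consider another representation.*

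*(i) We have $\tilde K\ge K$.*

*(ii) Suppose that $\tilde K=K$ and that the $U_l$ are pairwise dissimilar. Then, after relabelling, there are constants $c_l>0$ with $\tilde f_l=c_lf_l$ almost everywhere on $B$.*

*(iii) In case (ii), suppose also that $V$ and $\tilde V$ are Gaussian given $X$, that $\mathbf Ee^{\epsilon|U_l|}<\infty$ for some $\epsilon>0$ and all $l$, and that for every integer $j\ge3$ the functions $f_1^j,\dots,f_K^j$ are linearly independent on $B$ modulo null sets. Then $U_l$ and $c_l\tilde U_l$ have the same law up to convolution of one of them with a Gaussian law. If all the $U_l$ and $\tilde U_l$ also have essential supremum $0$, these laws are equal, and $(\tilde g,\tilde v)=(g,v)$ almost everywhere on $B$.*

The last statement identifies a stochastic frontier $g$ in the presence of any number of inefficiency terms of unknown laws and a Gaussian error of unknown, varying variance.

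For $K\ge2$, assumption A.3 excludes discrete designs. The next theorem says how many design points are needed.

**Theorem 3.2.** *(i) Let $X$ take exactly $K+1$ values $x_0,\dots,x_K$. Assume A.1, that the laws of the $U_l$ are free, and that the numbers $\ln f_l(x_i)$ are linearly independent over $\mathbb Q$. Then every other representation has $\tilde K\ge K$. If $\tilde K=K$, then $\tilde f_l=c_lf_l$ for constants $c_l$, after relabelling.*

*(ii) Let $X$ take exactly $K\ge2$ values, and let the matrix $(f_l(x_i))$ be invertible. Then there are free laws for which, with $V=0$, some other representation has $\tilde K=K$ and a multiplier proportional to none of the $f_l$.*

Both conditions on the numbers $f_l(x_i)$ hold outside a set of Lebesgue measure zero.

### 3.2 Estimators and rates of convergence

From now on, in all statements about estimation, $X$ is uniform on $I$ and $V$ is Gaussian given $X$. Write $a_l=\ln f_l$, and let $\mu_l$ be the law of $U_l$.

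Fix known constants $M\ge1$ and $\gamma\in(0,1]$. Let $\mathcal H(M)$ be the set of functions on $I$ with $|h|\le M$ and $|h(x)-h(x')|\le M|x-x'|^\gamma$. Let $\Theta_K$ be the set of $\theta=(a_1,\dots,a_K,g,v,\mu_1,\dots,\mu_K)$ such that
$$
a_l,g,v\in\mathcal H(M),\qquad v\ge0,\qquad\int_Ia_l=0,\qquad\mathbf EU_l^2\le M.
$$
The condition $\int a_l=0$ fixes the constant factor in $f_l$. The set $\Theta_K$ is compact and metrizable for uniform convergence of the functions and weak convergence of the laws. We call $\theta$ **regular** if it satisfies A.3 and A.4.

For $\theta,\tilde\theta\in\Theta_K$, the loss is given by
$$
\ell^2(\theta,\tilde\theta)=\min\Big\{1,\ \min_\pi\sum_{l=1}^K\int_I(a_l-\tilde a_{\pi(l)})^2\Big\},
$$
where $\pi$ runs over permutations. We put $\ell=1$ if the numbers of terms differ. Since the $a_l$ are bounded, replacing them by $f_l$ or $f_l^2$ gives an equivalent loss.

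The estimator is based on the conditional characteristic function
$$
\varphi_\theta(t,x)=\mathbf E[e^{\mathrm itY}\mid X=x]=e^{\mathrm itg(x)-t^2v(x)/2}\prod_{l=1}^K\mathbf Ee^{\mathrm itf_l(x)U_l}.
$$
Let $\|\cdot\|$ be the norm of $L^2([0,1]\times I)$. Put $n_1=\lceil n/2\rceil$, $n_2=n-n_1$ and
$$
\hat\beta_{j,k}(t)=\frac1{n_1}\sum_{i\le n_1}e^{\mathrm itY_i}\Psi_{j,k}(X_i).
$$

A linear estimator serves to count the terms. With $2^{j_*d}\asymp\ln n$, set
$$
\hat\varphi^{\mathrm{lin}}(t,x)=\sum_{j<j_*}\sum_k\hat\beta_{j,k}(t)\Psi_{j,k}(x).
$$
Let $\hat K$ be the least $k\in\{1,\dots,n\}$ with $\min_{\theta\in\Theta_k}\|\hat\varphi^{\mathrm{lin}}-\varphi_\theta\|\le1/\ln\ln n$, and let $\hat K=1$ if there is none.

A nonlinear estimator serves to fit them. It uses the level-dependent thresholds of Delyon and Juditsky (1996), calibrated on the second half of the sample as in Wegkamp (2003). Let $j_1$ be the largest integer with $2^{j_1d}\le n/\ln n$. For $\tau\le J\le j_1$, set
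$$
\hat\varphi_J(t,x)=\sum_{j\le j_1}\sum_k\hat\beta_{j,k}(t)\mathbf 1_{\{|\hat\beta_{j,k}(t)|\ge\lambda_j\}}\Psi_{j,k}(x),\qquad\lambda_j=\kappa\sqrt{(j-J)_+/n},
$$
where $\kappa$ is a large constant depending only on the basis. Let $\hat\varphi^{\mathrm{non}}$ be the $\hat\varphi_J$ that minimizes
$$
\|\hat\varphi_J\|^2-\frac2{n_2}\sum_{i>n_1}\mathrm{Re}\int_0^1\hat\varphi_J(t,X_i)e^{-\mathrm itY_i}\,dt. \tag{4}
$$
Finally, $\hat\theta$ is a measurable minimizer of $\|\hat\varphi^{\mathrm{non}}-\varphi_\theta\|$ over $\Theta_{\hat K}$.

Let $\mathcal B(s,p,L)$ be the set of $\theta\in\Theta_K$ for which $\|a_l\|_{s,p}$, $\|g\|_{s,p}$, $\|v\|_{s,p}$ and $\mathbf E|U_l|^m$ are all at most $L$.

**Theorem 3.3.** *Let $K\ge1$, $1\le p<\infty$, $d/p<s<m$, $L>0$ and $\mathcal B=\mathcal B(s,p,L)$.*

*(i) Every regular $\theta_0\in\Theta_K$ has a neighbourhood $\mathcal O$, not depending on $(s,p,L)$, such that*
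$$
\sup_{\theta\in\mathcal O\cap\mathcal B}\mathbf E_\theta\,\ell^2(\hat\theta,\theta)\lesssim n^{-\frac{2s}{2s+d}}. \tag{5a}
$$

*(ii) Let $s>\gamma$. Let $\theta_0\in\mathcal B(s,p,L')$ be regular, with $\min v>0$ and $a_1\in\mathcal H(M')$, where $L'<L$ and $M'<M$. For every neighbourhood $\mathcal O$ of $\theta_0$ and all large $n$,*
$$
\inf_{\check\theta}\ \sup_{\theta\in\mathcal O\cap\mathcal B}\mathbf E_\theta\,\ell^2(\check\theta,\theta)\gtrsim n^{-\frac{2s}{2s+d}}, \tag{5b}
$$
*where the infimum is over all estimators. This holds even if everything except $f_1$ is known.*

*(iii) The regular parameters are dense in $\mathcal B$.*

Thus, near the parameters in (ii), ignorance of $K$, of the laws and of the other multipliers does not affect the rate. For $s<4$ one may take $m=4$, the moment order used by Chesneau et al. (2019).

**Remark 3.1.** The bound (5a) is local because $\Theta_K$ contains unidentified parameters. Its constant depends on $\theta_0$ and is not explicit. We require $g$ and $v$ to be as smooth as the $a_l$, and we prove no rate for the laws $\mu_l$. The minimizations over $\Theta_k$ are not convex, and we make no claim about their computational cost.

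## 4 Examples

### 4.1 Models that satisfy the assumptions

For a uniform design, A.3 holds if the $a_l$ are $C^1$ near one interior point at which their gradients are pairwise distinct. On a small ball $B$ around that point, the level sets of $a_l-a_k$ are null.

A uniform law, a gamma law, the reflection of a gamma law and a half-normal law form a free family. To see this, apply Lemma 5.1(ii) in that order. For the first three, the poles of $\psi'$ lie on the real axis, the negative imaginary axis and the positive imaginary axis, respectively. The half-normal characteristic function is entire of order at most $2$ and is not Gaussian, so it has a zero by Hadamard's factorization theorem. Its real part is positive on both axes, so this zero lies on a new ray. Hence the four noises can be separated under A.3, however their multipliers cross.

The noises may also share one shape. If $U_l$ has the law of $c_lU$, with $c_l>0$ and $U$ non-exceptional, then A.4 holds exactly when the numbers $c_lf_l(x)$ are pairwise distinct for every $x$.

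### 4.2 Models that cannot be separated

Each of the following models shows why one hypothesis is present.

- Without A.2: two standard Cauchy noises merge into one, with multiplier $f_1+f_2$.
- Without A.3: if $f_2=cf_1$, the two terms merge into $f_1(X)(U_1+cU_2)$.
- Without dissimilarity: if $U_1$ and $U_2$ have the same law, then $(f_1,f_2)$ can be replaced by $(\max(f_1,f_2),\min(f_1,f_2))$.

## 5 Auxiliary results and proofs of the main results

### 5.1 Auxiliary results

**Lemma 5.1.** *(i) An exceptional law with all moments is Gaussian.*

*(ii) Suppose that each $\psi_l'$ extends meromorphically to $\mathbb C$. Suppose that for each $l$ there are an open ray from the origin and an integer $N_l\ge0$ such that, on this ray, $\psi_l'$ has a pole of order above $N_l$ and $\psi_1',\dots,\psi_{l-1}'$ have no such pole. Then the laws are free.*

**Proof of Lemma 5.1.** (i) This argument is due to Marcinkiewicz (1939). If $\sum_rc_r\psi(u_rt)=0$ near $0$, the cumulants satisfy $\kappa_j\sum_rc_ru_r^j=0$. For large $j$ the largest $u_r$ dominates, so $\kappa_j=0$. The moment series is therefore that of an entire function $e^{Q(z)}$, with $Q$ a polynomial. Convergence of its even part gives $\mathbf E\cosh(zU)<\infty$ for real $z$, and then $\mathbf Ee^{zU}=e^{Q(z)}$. Marcinkiewicz's theorem states that this is possible only if $\deg Q\le2$.

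(ii) After multiplication by a nonzero element of $\mathcal R$, a nontrivial relation takes the form $\sum_kD_k\psi_k=0$. Differentiate it and continue it to $\mathbb C$. Let $l$ be the largest index with $D_l\ne0$, and let $u$ be the largest dilation in $D_l$. On the $l$th ray, let $z$ be the pole of $\psi_l'$ of order above $N_l$ that is nearest to the origin. Exactly one term of the relation has a pole of order above $N_l$ at $z/u$, a contradiction. $\square$

The next lemma underlies Theorems 3.1 and 3.3.

**Lemma 5.2.** *Let $h_1,\dots,h_r$ be germs.*

*(i) There are $N\ge1$ and $Q_1,\dots,Q_r\in\mathcal R^N$ such that, for all $D_j\in\mathcal R$,*
$$
\sum_jD_jh_j\equiv0\iff\sum_jD_jQ_j=0.
$$

*(ii) There is a countable multiplicative subgroup $\Gamma$ of $(0,\infty)$ with the following property. If $\sum_jb_j[u_j]h_j\equiv0$, with $b_j\in\mathbb R$ and $u_j>0$, then $\sum_{j:\,u_j\in C}b_j[u_j]h_j\equiv0$ for every coset $C$ of $\Gamma$.*

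**Proof of Lemma 5.2.** Modulo exceptional germs, the $h_j$ generate a torsion-free $\mathcal R$-module. It embeds in its tensor product with the fraction field $\mathbb F$ of $\mathcal R$, hence in some $\mathbb F^N$. Multiplying by a common denominator gives (i).

Let $\Gamma$ be generated by the finitely many dilations that occur in the $Q_j$. Every dilation occurring in $[u_j]Q_j$ lies in $u_j\Gamma$. Terms attached to different cosets therefore cannot cancel, which gives (ii). $\square$

**Lemma 5.3.** *Assume A.2 and A.3. Let $\tilde f_k$ be positive functions and $\tilde\psi_k$ germs such that, for almost every $x$,*
$$
\sum_{l=1}^K[f_l(x)]\psi_l\equiv\sum_{k=1}^{\tilde K}[\tilde f_k(x)]\tilde\psi_k. \tag{6}
$$
*Then $\tilde K\ge K$. If $\tilde K=K$, then for almost every $x\in B$ there is a permutation $\pi_x$ such that*
$$
[f_l(x)]\psi_l\equiv[\tilde f_{\pi_x(l)}(x)]\tilde\psi_{\pi_x(l)},\qquad l=1,\dots,K. \tag{7}
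$$

**Proof of Lemma 5.3.** Let $\Gamma$ be the group given by Lemma 5.2 for all the $\psi_l$ and $\tilde\psi_k$. It is countable and does not depend on $x$. By A.3, the $K$ cosets $f_l(x)\Gamma$ are distinct for almost every $x\in B$. For such $x$, (6) yields
$$
[f_l(x)]\psi_l\equiv\sum_{k\in S_l}[\tilde f_k(x)]\tilde\psi_k,\qquad S_l=\{k:\tilde f_k(x)\in f_l(x)\Gamma\}.
$$
The sets $S_l$ are disjoint, and they are nonempty by A.2. Hence $\tilde K\ge K$, and in case of equality each $S_l$ is a singleton. $\square$

We now turn identification into a Lipschitz bound. Only $\theta_0$ has to be regular.

**Lemma 5.4.** *Let $\theta_0\in\Theta_K$ be regular. There are a neighbourhood $\mathcal O$ of $\theta_0$ and constants $C,\delta>0$ such that, for every $\theta\in\mathcal O$,*
$$
\|\varphi_\theta-\varphi_{\tilde\theta}\|\ge\delta\qquad\text{for all }\tilde\theta\in\Theta_k,\ k<K, \tag{8}
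$$
$$
\ell(\theta,\tilde\theta)\le C\|\varphi_\theta-\varphi_{\tilde\theta}\|\qquad\text{for all }\tilde\theta\in\Theta_K. \tag{9}
$$

**Proof of Lemma 5.4.** In this proof $a_l,f_l,\psi_l$ refer to $\theta_0$, and $a=(a_1,\dots,a_K)$.

Under the second-moment bound, weak convergence of laws implies $C^1$ convergence of characteristic functions on bounded intervals. In particular, $\theta\mapsto\varphi_\theta$ is continuous. If $\|\varphi_{\theta_0}-\varphi_{\tilde\theta}\|=0$, then (6) holds for every $x$, by continuity. Lemma 5.3 excludes this for $\tilde\theta\in\Theta_k$ with $k<K$, so compactness gives (8). We prove (9) in five steps.

*Step 1: uniqueness.* Suppose that $\tilde\theta\in\Theta_K$ and $\|\varphi_{\theta_0}-\varphi_{\tilde\theta}\|=0$. We show that $\tilde a=a$ after relabelling.

Use (7) at one point $x_*$. After relabelling, $\tilde\psi_l\equiv[c_l]\psi_l$ with $c_l=f_l(x_*)/\tilde f_l(x_*)$. Put $a_l^*=\tilde a_l+\ln c_l$. Then $a^*(x_*)=a(x_*)$, and (6) becomes
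$$
\sum_l[e^{a_l(x)}]\psi_l\equiv\sum_l[e^{a_l^*(x)}]\psi_l\qquad\text{for all }x.
$$

Take $Q_l\in\mathcal R^N$ from Lemma 5.2(i) for the $\psi_l$. Let $\hat Q_l(z)$ be obtained by replacing each $[u]$ with $u^z$, for $z\in[1,2]$. This substitution is injective on $\mathcal R$. Define
$$
\Xi:\mathbb R^K\to L^2([1,2];\mathbb R^N),\qquad\Xi(y)(z)=\sum_le^{zy_l}\hat Q_l(z).
$$
Then $\Xi(a(x))=\Xi(a^*(x))$ for all $x$. The differential of $\Xi$ at $a(x)$ is $b\mapsto z\sum_lb_lf_l(x)^z\hat Q_l(z)$, which is injective by A.4. So the $C^1$ map $\Xi$ is injective near each $a(x)$.

The nonempty closed set $\{x:a(x)=a^*(x)\}$ is therefore open, and it equals $I$. Finally, $\int a_l=\int\tilde a_l=0$ gives $c_l=1$.

*Step 2: elimination of the laws.* We have $|\mathbf Ee^{\mathrm iuU_l}-1|\le\sqrt M|u|$. So there is $T\in(0,1]$ such that, for all $\theta\in\Theta_K$, the exponents $\psi_{\theta,l}$ are $C^1$ on $[0,Te^M]$ and
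$$
\ln\varphi_\theta(t,x)=\mathrm itg(x)-t^2v(x)/2+\sum_l\psi_{\theta,l}(tf_{\theta,l}(x))
$$
has modulus at most $1$ for $t\le T$.

The operator $D_0=[4]-6[2]+8[1]$ annihilates $t$ and $t^2$. With $\chi_{\theta,l}=D_0\psi_{\theta,l}$ and $T_1=T/4$, set
$$
G_\theta(t,x)=D_0\ln\varphi_\theta(t,x)=\sum_l\chi_{\theta,l}(tf_{\theta,l}(x)),\qquad t\le T_1.
$$
The exponential is bi-Lipschitz on the closed unit disc, so
$$
\|G_\theta-G_{\tilde\theta}\|_{L^2([0,T_1]\times I)}\lesssim\|\varphi_\theta-\varphi_{\tilde\theta}\|. \tag{10}
$$

Put $T_2=T_1e^{-KM}$. For $\tilde a\in\mathcal H(M)^K$ and $\tilde f_l=e^{\tilde a_l}$, define
$$
(\mathcal E_{\tilde a}H)(t,x_0,\dots,x_K)=\sum_\pi\operatorname{sgn}(\pi)\,H\Big(t\prod_{l=1}^K\tilde f_l(x_{\pi(l)}),\,x_{\pi(0)}\Big),
$$
where $\pi$ runs over the permutations of $\{0,\dots,K\}$. This is the determinant whose $i$th row is $\big(H(\cdot,x_i),[\tilde f_1(x_i)],\dots,[\tilde f_K(x_i)]\big)$.

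A change of variable in $t$ shows that $\mathcal E_{\tilde a}$ is bounded from $L^2([0,T_1]\times I)$ to $L^2([0,T_2]\times I^{K+1})$, uniformly in $\tilde a$. Moreover,
$$
\mathcal E_{\tilde a}H=0\quad\text{whenever }H(t,x)=h(t\tilde f_k(x))\text{ for some }h\text{ and }k. \tag{11}
$$
Indeed, exchanging $\pi(0)$ and $\pi(k)$ then changes only the sign of a term.

*Step 3: linearization.* Suppose that (9) fails for every $\mathcal O$ and $C$. Then there are $\theta_\nu\to\theta_0$ and $\tilde\theta_\nu\in\Theta_K$ with
$$
\|\varphi_{\theta_\nu}-\varphi_{\tilde\theta_\nu}\|<\ell(\theta_\nu,\tilde\theta_\nu)/\nu.
$$
By compactness and Step 1, we may pass to a subsequence and relabel so that $\tilde a_\nu\to a$ uniformly. Put
$$
\epsilon_\nu=\|a_\nu-\tilde a_\nu\|_2\ge\ell(\theta_\nu,\tilde\theta_\nu)>0,\qquad b_\nu=(a_\nu-\tilde a_\nu)/\epsilon_\nu.
$$
Thus $\|b_\nu\|_2=1$ and $\int b_\nu=0$. Define
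$$
H_\nu(t,x)=\frac1{\epsilon_\nu}\sum_l\Big(\chi_{\theta_\nu,l}(tf_{\nu,l}(x))-\chi_{\theta_\nu,l}(t\tilde f_{\nu,l}(x))\Big).
$$
By (11), $\mathcal E_{\tilde a_\nu}H_\nu=\epsilon_\nu^{-1}\mathcal E_{\tilde a_\nu}(G_{\theta_\nu}-G_{\tilde\theta_\nu})$. By (10), this tends to $0$ in $L^2$.

Write $\dot h(t)=th'(t)$ and $\chi_l=\chi_{\theta_0,l}$. The fundamental theorem of calculus gives
$$
H_\nu(t,x)=\sum_lb_{\nu,l}(x)\int_0^1\dot\chi_{\theta_\nu,l}\big(te^{wa_{\nu,l}(x)+(1-w)\tilde a_{\nu,l}(x)}\big)\,dw.
$$
The integral converges uniformly to the continuous function $\dot\chi_l(tf_l(x))$. Set
$$
H_\nu^0(t,x)=\sum_lb_{\nu,l}(x)\dot\chi_l(tf_l(x)).
$$
Uniform continuity gives $|\mathcal E_{\tilde a_\nu}H_\nu-\mathcal E_aH^0_\nu|\le o(1)\sum_{i=0}^K|b_\nu(x_i)|$. Hence $\mathcal E_aH_\nu^0\to0$ in $L^2$.

*Step 4: fixing $K$ design points.* Let $\Delta=\det([f_l(x_i)])_{1\le i,l\le K}\in\mathcal R$. For almost every $(x_1,\dots,x_K)\in B^K$, the $K!$ dilations in $\Delta$ are distinct, so $\Delta\ne0$. To see this, note that two different permutations assign different indices $l\ne k$ to some $x_i$. With the other points fixed, equality of the two products prescribes the value of $f_l(x_i)/f_k(x_i)$. This is a null event by A.3.

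Let $e_\nu(x_1,\dots,x_K)$ be the integral of $|\mathcal E_aH_\nu^0|^2$ over $(t,x_0)$, so that $\bar e_\nu=\int e_\nu\to0$. The functions
$$
\sum_{i=1}^K|b_\nu(x_i)|^2+\frac{e_\nu(x_1,\dots,x_K)}{\bar e_\nu+1/\nu}
$$
have integral at most $K+1$. By Fatou's lemma, their lower limit is finite almost everywhere. We can therefore fix $x_1,\dots,x_K$ with $\Delta\ne0$, and a subsequence along which $e_\nu(x_1,\dots,x_K)\to0$ and every $b_\nu(x_i)$ converges.

Expand the determinant along the row of $x_0=x$. With $\zeta_l=\Delta\dot\chi_l$, we obtain
$$
\mathcal E_aH_\nu^0=\sum_lb_{\nu,l}(x)[f_l(x)]\zeta_l-\sum_l[f_l(x)]\eta_{\nu,l}.
$$
Each $\eta_{\nu,l}$ is a fixed $\mathcal R$-linear combination of the functions $H_\nu^0(\cdot,x_i)$, $1\le i\le K$. It does not depend on $x$, and it converges uniformly to a continuous function $\eta_l$. Hence
$$
\sum_lb_{\nu,l}(x)[f_l(x)]\zeta_l\longrightarrow\sum_l[f_l(x)]\eta_l\qquad\text{in }L^2([0,T_2]\times I). \tag{12}
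$$

*Step 5: conclusion.* For every $x$ and every $y\in\mathbb R^K$,
$$
\sum_ly_l[f_l(x)]\zeta_l\equiv0\quad\Longrightarrow\quad y=0. \tag{13}
$$
Indeed, suppose that $D\ne0$ annihilates the left side. The map $h\mapsto\dot h$ commutes with dilations, so $D\Delta D_0\sum_ly_l[f_l(x)]\psi_l$ is constant near $0$. It vanishes at $0$, and A.4 gives $y=0$.

By (13), the real Gram matrix of the functions $[f_l(x)]\zeta_l$ in $L^2([0,T_2])$ is positive definite. It is continuous in $x$, so its least eigenvalue is bounded below on $I$. Then (12) shows that $(b_\nu)$ is a Cauchy sequence in $L^2(I;\mathbb R^K)$. Its limit $b$ satisfies $\|b\|_2=1$, $\int b=0$ and
$$
\sum_l[f_l(x)]\big(b_l(x)\zeta_l-\eta_l\big)=0\qquad\text{for almost every }x. \tag{14}
$$

Apply Lemma 5.2(ii) to the $2K$ germs $\zeta_l,\eta_l$. By A.3 there is a point $x'\in B$ at which (14) holds and the cosets $f_l(x')\Gamma$ are distinct. It follows that $\eta_l\equiv b_l(x')\zeta_l$ for every $l$. Substituting in (14) and using (13), we get $b(x)=b(x')$ for almost every $x$. Since $\int b=0$, this gives $b=0$, which contradicts $\|b\|_2=1$. $\square$

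The last two lemmas adapt standard arguments. The first follows the interpolation method of Peetre (1970).

**Lemma 5.5.** *For $0<s<m$, we have $\|\varphi_\theta(t,\cdot)\|_{s,p}\lesssim1$ uniformly in $\theta\in\mathcal B(s,p,L)$ and $t\in[0,1]$.*

**Proof of Lemma 5.5.** Write $\varphi_\theta(t,\cdot)=F(u)$, where $u=(a,g,v)$ and
$$
F(y)=e^{\mathrm ity_{K+1}-t^2y_{K+2}/2}\prod_l\mathbf E\exp(\mathrm ite^{y_l}U_l).
$$
Since $\mathbf E|U_l|^m\le L$, the derivatives of $F$ up to order $m$ are uniformly bounded on bounded sets.

The functions $u_j=P_ju$ are uniformly bounded, and $\|u_j\|_{W^{m,p}}\lesssim2^{j(m-s)}$. A derivative of order $r\le m$ of $F(u_j)$ is a sum of bounded multiples of products of derivatives of $u_j$ whose orders add up to $r$. Hölder's inequality and (3) therefore give $\|F(u_j)\|_{W^{m,p}}\lesssim2^{j(m-s)}$. By (2),
$$
\|F(u)-P_jF(u)\|_p\lesssim\|u-u_j\|_p+2^{-jm}\|F(u_j)\|_{W^{m,p}}\lesssim2^{-js}.\qquad\square
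$$

**Lemma 5.6.** *Let $d/p<s<m$. Uniformly in $\theta\in\mathcal B(s,p,L)$,*
$$
\mathbf E\|\hat\varphi^{\mathrm{non}}-\varphi_\theta\|^2\lesssim n^{-\frac{2s}{2s+d}},\qquad\mathbb P\Big(\|\hat\varphi^{\mathrm{lin}}-\varphi_\theta\|>\frac1{\ln\ln n}\Big)\lesssim\frac{(\ln n)^2}n.
$$

**Proof of Lemma 5.6.** Fix $t$. Let $\beta_{j,k}$ be the coefficients of $\varphi_\theta(t,\cdot)$, and put $\xi_{j,k}=\hat\beta_{j,k}-\beta_{j,k}$. These variables are centered, with $\mathbf E|\xi_{j,k}|^2\le1/n_1$. Put $\bar p=\min(p,2)$ and $s'=s+d/2-d/\bar p$, so that $s'\ge\min(s,d/2)$. Lemma 5.5 gives
$$
\sum_k|\beta_{j,k}|^{\bar p}\lesssim2^{-js'\bar p},\qquad\sum_k|\beta_{j,k}|^2\lesssim2^{-2js'}. \tag{15}
$$
The linear estimator thus has bias of norm $O((\ln n)^{-s'/d})$ and integrated variance $O(\ln n/n)$. Markov's inequality proves the second claim.

Now take $J$ with $2^J\asymp n^{1/(2s+d)}$. The levels $j\le J$ contribute $O(2^{Jd}/n)$ to the risk of $\hat\varphi_J$. The levels $j>j_1$ contribute $O((\ln n/n)^{2s'/d})$, which is of smaller order.

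For $J<j\le j_1$, the summands of $\hat\beta_{j,k}$ are $O(\sqrt{n/\ln n})$, so $\mathbf E|\xi_{j,k}|^4\lesssim n^{-2}$. Also $\lambda_j2^{jd/2}\lesssim\kappa$. Bernstein's inequality for the real and imaginary parts gives, for $\kappa$ large,
$$
\mathbb P(|\xi_{j,k}|>\lambda_j/2)\le4e^{-c\kappa(j-J)}\le4\cdot2^{-4d(j-J)}.
$$
Distinguishing whether or not $|\xi_{j,k}|\le\lambda_j/2$, we find
$$
\big|\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\lambda_j\}}-\beta_{j,k}\big|\le3\min(|\beta_{j,k}|,\lambda_j)+3|\xi_{j,k}|\mathbf 1_{\{|\xi_{j,k}|>\lambda_j/2\}}.
$$
By (15) and the Cauchy–Schwarz inequality, these levels contribute at most a constant times
$$
\sum_{j>J}\Big(\lambda_j^{2-\bar p}2^{-js'\bar p}+\frac{2^{jd}}n2^{-2d(j-J)}\Big)\lesssim n^{\bar p/2-1}2^{-Js'\bar p}+\frac{2^{Jd}}n\asymp\frac{2^{Jd}}n.
$$
Integrating over $t$ gives $\mathbf E\|\hat\varphi_J-\varphi_\theta\|^2\lesssim n^{-2s/(2s+d)}$.

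It remains to treat the selection. Condition on the first half of the sample. The criterion (4) at $J'$ equals
$$
\|\hat\varphi_{J'}-\varphi_\theta\|^2-\|\varphi_\theta\|^2-2Z(\hat\varphi_{J'}),
$$
where $Z$ is real-linear and centered, with $\mathbf EZ(h)^2\le\|h\|^2/n_2$. Let $Z^*$ be the maximum over $J'$ of $|Z(\hat\varphi_{J'}-\hat\varphi_J)|/\|\hat\varphi_{J'}-\hat\varphi_J\|$, with $0/0=0$. There are $O(\ln n)$ candidates, so $\mathbf E(Z^*)^2\lesssim\ln n/n$.

Put $\hat e=\|\hat\varphi^{\mathrm{non}}-\varphi_\theta\|$ and $e=\|\hat\varphi_J-\varphi_\theta\|$. Minimality gives $\hat e^2\le e^2+2Z^*(\hat e+e)$, hence $\hat e\le e+2Z^*$. This proves the first claim. $\square$

### 5.2 Proofs of the main results

**Proof of Theorem 3.1.** The two representations have the same conditional law for almost every $x$. By A.1, this gives (6), and (i) follows from Lemma 5.3.

For (ii), relabel so that $\pi_x$ is the identity at one point where (7) holds. Then $\tilde U_l$ is similar to $U_l$, and hence to no other $U_k$. So $\pi_x$ is the identity wherever (7) holds, and $[f_l(x)/\tilde f_l(x)]\psi_l\equiv\tilde\psi_l$ there. If this ratio took two values $c\ne c'$, we would have $([c]-[c'])\psi_l\equiv0$, contrary to A.2.

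For (iii), rescale so that $c_l=1$. Given $X=x$, the variable $Y$ has an exponential moment. By Fubini's theorem, so has each independent summand $\tilde f_l(x)\tilde U_l$. Comparing cumulants of order $j\ge3$ gives
$$
\sum_lf_l(x)^j\big(\kappa_j(U_l)-\kappa_j(\tilde U_l)\big)=0\qquad\text{for almost every }x\in B.
$$
All these differences therefore vanish. By analyticity, $\mathbf Ee^{\mathrm itU_l}=e^{\mathrm i\alpha_lt-\beta_lt^2}\mathbf Ee^{\mathrm it\tilde U_l}$ on $\mathbb R$, with $\alpha_l,\beta_l$ real. This is the first claim.

If both variables are bounded above, neither has a nondegenerate Gaussian summand, so $\beta_l=0$. Equality of the essential suprema gives $\alpha_l=0$. The conditional means and variances of $Y$ then give $\tilde g=g$ and $\tilde v=v$ almost everywhere on $B$. $\square$

**Proof of Theorem 3.2.** Let $A=([f_l(x_i)])$ and $\tilde A=([\tilde f_k(x_i)])$. These are matrices over $\mathcal R$ with one row for each design point.

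(i) Suppose that $\tilde K\le K$. If a row vector $w$ over $\mathcal R$ satisfies $w\tilde A=0$, then (6) and freeness give $wA=0$. Over the fraction field $\mathbb F$, the column space of $A$ is therefore contained in that of $\tilde A$. By rational independence, each maximal minor of $A$ has $K!$ distinct terms, so $A$ has rank $K$. Hence $\tilde K=K$ and the column spaces coincide.

Each column $([h_i])_{0\le i\le K}$ of $\tilde A$ thus satisfies
$$
\sum_\pi\operatorname{sgn}(\pi)\Big[h_{\pi(0)}\prod_{l=1}^Kf_l(x_{\pi(l)})\Big]=0.
$$
Fix $i$. Each of the $K!$ permutations $\pi$ with $\pi(0)=i$ must have a partner $\pi'$ of opposite sign with the same product. Rational independence forces $j=\pi'(0)\ne i$, and
$$
\frac{h_j}{h_i}=\prod_{l\in S}\frac{f_l(x_{\pi(l)})}{f_l(x_{\pi'(l)})},\qquad S=\{l\ge1:\pi(l)\ne\pi'(l)\}\ne\emptyset.
$$
By rational independence again, $j$ determines both $S=S_j$ and the restriction of $\pi$ to $S_j$. So a given $j$ serves at most $(K-|S_j|)!\le(K-1)!$ permutations.

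There are only $K$ values of $j$. Hence each of them occurs, and $(K-|S_j|)!=(K-1)!$. This means that $|S_j|=1$, or that $K=|S_j|=2$. In the second case $\pi$ and $\pi'$ would differ by a 3-cycle and have the same sign. Thus $|S_j|=1$, and for all $i\ne j$ there is an index $l(i,j)$ with
$$
h_j/h_i=f_{l(i,j)}(x_j)/f_{l(i,j)}(x_i).
$$
For distinct $i,j,k$, the identity $(h_j/h_i)(h_k/h_j)(h_i/h_k)=1$ forces $l(i,j)=l(j,k)=l(k,i)$. So the index is constant, and $h$ is proportional to one $f_l$. Different columns of $\tilde A$ give different indices, because $\tilde A$ has rank $K$.

(ii) Let $F=(f_l(x_i))$, and obtain $\tilde F$ by multiplying one entry of its first column by $1+\epsilon$. For small $\epsilon>0$, the matrix $\tilde F$ is invertible, its first column is proportional to no column of $F$, and $c=\tilde F^{-1}F\mathbf 1$ has positive entries. The homomorphism $[u]\mapsto u$ shows that $\det\tilde A\ne0$.

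Let $\eta_l(t)=(1+t^2)^{-l}-1$ and $\eta=(\eta_1,\dots,\eta_K)^\top$. For $\Lambda>0$, define the vectors
$$
\psi=(\det\tilde A)\,\eta-\Lambda|t|\mathbf 1,\qquad\tilde\psi=\operatorname{adj}(\tilde A)A\,\eta-\Lambda|t|c.
$$
Then $A\psi=\tilde A\tilde\psi$ on $\mathbb R$. Moreover,
$$
\eta_l(t)=\int(\cos ty-1)q_l(y)\,dy,\qquad-|t|=\int(\cos ty-1)\frac{dy}{\pi y^2},
$$
where $q_l$ is the $l$-fold convolution of the Laplace density. Since $q_l(y)\lesssim y^{-2}$, every entry of $\psi$ and $\tilde\psi$ has a nonnegative Lévy density when $\Lambda$ is large. All entries are then exponents of infinitely divisible laws, and the two models give the same law of $(X,Y)$.

Finally, the poles of $\eta_l'$ are $\pm\mathrm i$, of order $l+1$. The laws with exponents $\eta_l$ are free by Lemma 5.1(ii), and so are those with exponents $\psi_l\equiv(\det\tilde A)\eta_l$. $\square$

**Proof of Theorem 3.3.** *Proof of (5a).* Take $\mathcal O$ from Lemma 5.4, and let $\theta\in\mathcal O\cap\mathcal B$. Suppose that $2/\ln\ln n<\delta$. On the event $\|\hat\varphi^{\mathrm{lin}}-\varphi_\theta\|\le1/\ln\ln n$, (8) gives $\hat K=K$ for $n\ge K$. Then (9) and the definition of $\hat\theta$ give
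$$
\ell(\hat\theta,\theta)\le C\|\varphi_{\hat\theta}-\varphi_\theta\|\le2C\|\hat\varphi^{\mathrm{non}}-\varphi_\theta\|.
$$
Off this event we use $\ell\le1$. Lemma 5.6 yields (5a).

*Proof of (5b).* Take $2^j\asymp n^{1/(2s+d)}$. For $\omega\in\{0,1\}^{\Lambda_j}$, obtain $\theta_\omega$ from $\theta_0$ by replacing $a_1$ with
$$
a_\omega=a_1+\epsilon2^{-j(s+d/2)}\sum_k\omega_k\Psi_{j,k}.
$$
The perturbation has integral $0$, Besov norm $O(\epsilon)$, supremum norm $O(2^{-js})$ and $\gamma$-Hölder constant $O(2^{-j(s-\gamma)})$. So $\theta_\omega\in\mathcal O\cap\mathcal B$ for $\epsilon$ small and $n$ large. By A.3 the functions $a_l$ are distinct, so $\ell(\theta_\omega,\theta_{\omega'})=\|a_\omega-a_{\omega'}\|_2$ for large $n$.

Revealing all the $U_l$ can only increase the Kullback–Leibler divergence. Therefore
$$
\mathrm{KL}(\mathbb P_{\theta_\omega}^n,\mathbb P_{\theta_0}^n)\le n\,\mathbf E\frac{(e^{a_\omega(X)}-e^{a_1(X)})^2U_1^2}{2v(X)}\lesssim n\epsilon^22^{-2js}\asymp\epsilon^2|\Lambda_j|.
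$$
The Varshamov–Gilbert lemma provides $N\ge2^{|\Lambda_j|/8}$ vectors $\omega$ whose parameters are at $\ell$-distance at least $c\epsilon2^{-js}$ from each other and from $\theta_0$. For small $\epsilon$, the divergences are at most $(\ln N)/16$. By Theorem 2.5 of Tsybakov (2009), every estimator then errs by at least half this distance, with probability bounded below, under one of these parameters. This proves (5b).

*Proof of (iii).* Let $\theta\in\mathcal B$, and let $x^{(1)}$ be the first coordinate of $x$. For $c\in[0,1]^K$, set
$$
a_l^\epsilon(x)=(1-\epsilon)a_l(x)+\epsilon^2c_l(x^{(1)}-\tfrac12),\qquad U_l^\epsilon=(1-\epsilon)U_l\mathbf 1_{\{|U_l|\le1/\epsilon\}}+\epsilon^2W_l.
$$
Here the $W_l$ are independent of each other and of everything else, with exponents $(1+t^2)^{-l}-1$. By the triangle inequality, the new parameter lies in $\mathcal B$ for small $\epsilon$. It tends to $\theta$ as $\epsilon\to0$.

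If $x$ and $x'$ have different first coordinates and $l\ne k$, the set of $c$ for which $a_l^\epsilon-a_k^\epsilon$ takes the same value at $x$ and $x'$ lies in a hyperplane. By Fubini's theorem, A.3 holds with $B=I$ for almost every $c$.

The truncated variable has an entire characteristic function, whose logarithmic derivative has only simple poles. So the derivative of the exponent of $U_l^\epsilon$ has poles of order $l+1$ at $\pm\mathrm i/\epsilon^2$, and only simple poles elsewhere. Lemma 5.1(ii), with $N_l=l$, shows that these laws are free. Hence A.4 holds, and the new parameter is regular. $\square$

## References

Aigner, D., C. A. K. Lovell and P. Schmidt (1977). Formulation and estimation of stochastic frontier production function models. *J. Econometrics* 6, 21–37.

Balabdaoui, F., M. Slawski and J. Steffani (2025). Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.

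Behr, M., C. Holmes and A. Munk (2018). Multiscale blind source separation. *Ann. Statist.* 46, 711–744.

Ben-Moshe, D. and D. Genesove (2025). Assignment at the frontier: identifying the frontier structural function and bounding mean deviations. arXiv:2504.19832.

Beran, R. and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* 20, 1970–1984.

Cai, T. T. and L. Wang (2008). Adaptive variance function estimation in heteroscedastic nonparametric regression. *Ann. Statist.* 36, 2025–2054.

Chesneau, C., S. El Kolei, J. Kou and F. Navarro (2019). Nonparametric estimation in a regression model with additive and multiplicative noise. arXiv:1906.07695.

Cohen, A. (2003). *Numerical Analysis of Wavelet Methods*. Elsevier.

Cohen, A., I. Daubechies and P. Vial (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1, 54–81.

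Davies, M. E. and C. J. James (2007). Source separation using single channel ICA. *Signal Processing* 87, 1819–1832.

Delyon, B. and A. Juditsky (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* 3, 215–228.

Eriksson, J. and V. Koivunen (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.* 11, 601–604.

Florens, J.-P., L. Simar and I. Van Keilegom (2020). Estimation of the boundary of a variable observed with symmetric error. *J. Amer. Statist. Assoc.* 115, 425–441.

Kagan, A. M., Yu. V. Linnik and C. R. Rao (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Khemakhem, I., D. Kingma, R. Monti and A. Hyvärinen (2020). Variational autoencoders and nonlinear ICA: a unifying framework. *Proc. AISTATS*.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 69–76.

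Kumbhakar, S. C., B. U. Park, L. Simar and E. G. Tsionas (2007). Nonparametric stochastic frontiers: a local maximum likelihood approach. *J. Econometrics* 137, 1–27.

Linnik, Yu. V. (1953). Linear forms and statistical criteria I, II. *Ukrain. Mat. Zh.* 5.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* 44, 612–618.

Nirenberg, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13, 115–162.

Peetre, J. (1970). Interpolation of Lipschitz operators and metric spaces. *Mathematica (Cluj)* 12, 325–334.

Pham, D.-T. and J.-F. Cardoso (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.* 49, 1837–1848.

Polachek, S. W. and B. J. Yoon (1987). A two-tiered earnings frontier estimation of employer and employee information in the labor market. *Rev. Econ. Statist.* 69, 296–302.

Shen, Y., C. Gao, D. Witten and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48, 3589–3618.

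Székely, G. J. and C. R. Rao (2000). Identifiability of distributions of independent random variables by linear combinations and moments. *Sankhyā A* 62, 193–202.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wegkamp, M. (2003). Model selection in nonparametric regression. *Ann. Statist.* 31, 252–273.

Xu, D., L. Parkkonen, S. Magliacane and A. Hyvärinen (2026). Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330.

Xu, G., H. Liu, L. Tong and T. Kailath (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43, 2982–2993.
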